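\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{tikz}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\SSS}{\mathcal{S}}
\newcommand{\In}{\operatorname{in}}
\newcommand{\Out}{\operatorname{out}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Sharing profits truthfully in service provider alliances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the choreography enactment pricing game, allied providers sell a path of services at the user's budget and divide the profit according to their costs. We ask whether this is still possible when costs are private numbers in $(0,1)$. The alliance must use a cheapest path, distribute exactly what it earns, and make honest reporting a dominant strategy. For every acyclic network and every ownership of its services by two or more providers, we show that such a rule exists if and only if the budget reaches a threshold, possibly zero or infinite, which we characterize. Whenever a rule exists, a single polynomial-time algorithm implements one, although deciding existence is coNP-complete. For large budgets its shares are nonnegative. For large budgets they also lie in the bargaining set, if the network has six provider-disjoint paths and six provider-disjoint cuts.
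\end{abstract}

\section{Introduction}

Distributed applications are often assembled from services sold by independent vendors. A user who enacts such a choreography looks for the cheapest chain of compatible services. The vendors can respond by forming an alliance, which charges all that the user is willing to pay and divides the proceeds.

Cohen, Cordeiro and Echabbi~\cite{CCE} model this market as a cooperative game. The division they propose can be read as follows: each member gets its Vickrey--Clarke--Groves (VCG) rent, plus an equal part of what remains. Computing it requires everyone's operating costs, which their model takes to be public. In practice the alliance has to ask its members, and a member's answer changes the remainder in which it shares.

This paper asks: \emph{on which networks, and at which budgets, can an alliance learn its members' costs while dividing exactly its profit?} For general valuations, efficiency, truthfulness and exact balance are incompatible~\cite{GL,Walker}. On networks the answer depends on the topology, and we determine it. The network is first split into consecutive stages. If, within one stage, some costs put every provider on a cheapest path, then no rule exists at any budget. Otherwise a rule exists exactly from a finite threshold onward. It uses the reports to appoint, for each stage, a provider who absorbs the imbalance and who cannot influence its own appointment.

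\section{Problem statement}

A \emph{network} is a directed acyclic graph $G=(V\cup\{s,t\},E)$ with no arc $(s,t)$, in which each of the $m$ \emph{services} in $V$ lies on an $s$--$t$ path. A \emph{path} is an $s$--$t$ path, identified with its set of services. A \emph{cut} is a set of services meeting every path. There is a set $\SSS$ of $n\ge2$ providers. Provider $i$ owns a nonempty set $V_i$, and these sets partition $V$.

The network, the ownership and the user's budget $p>0$ are public. Service $w$ has an operating cost $c_w\in(0,1)$ known only to its owner; the common upper bound fixes the unit of money. We write $c(U)=\sum_{w\in U}c_w$ and
\[
f_G(c)=\min_{Q\text{ path of }G}c(Q),\qquad F(c)=\min(p,f_G(c)).
\]
The alliance of all providers can earn $p-F(c)$.

A \emph{sharing rule} receives declared costs $d\in(0,1)^V$ and acts as follows.
\begin{itemize}
\item If $f_G(d)\le p$, it sells at price $p$ a path $Q(d)$ that is cheapest under $d$. Otherwise it sells nothing, and $Q(d)=\emptyset$.
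\item It pays provider $i$ its declared expenses $d(Q(d)\cap V_i)$ plus a \emph{share} $x_i(d)\in\mathbb R$.
\item It distributes exactly its revenue, that is, $\sum_i x_i(d)=p-F(d)$.
\end{itemize}
The rule is \emph{truthful} if, whatever the others declare, provider $i$ maximizes its utility
\[
x_i(d)+d(Q(d)\cap V_i)-c(Q(d)\cap V_i)
\]
by declaring its true costs. Allowing negative shares makes our impossibility results stronger. Participation and stability are treated in Section~\ref{sec:comparison}.

\section{Mechanism design and cooperative games}

\subsection{Balanced Groves mechanisms}

A function of the costs is \emph{separable} if it equals $\sum_{i\in\SSS}\varphi_i$, where $\varphi_i$ does not depend on the costs of provider $i$. The next lemma is the classical criterion of Holmstr\"om~\cite{Holm77,Holm79}; see also~\cite{LM,Walker}. We include the short proof.

\begin{lemma}\label{lem:groves}
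A truthful sharing rule exists if and only if $F$ is separable. If $F=\sum_i\varphi_i$ as above, one such rule has shares
\begin{equation}\label{eq:shares}
x_i=p/n-F+(n-1)\varphi_i .
\end{equation}
\end{lemma}

\begin{proof}
The shares~\eqref{eq:shares} add up to $p-F$. Assign cost $p$ to the outcome in which nothing is sold. Up to a term it cannot affect, the utility of $i$ is minus the cost of the chosen outcome, evaluated at its own true costs and the others' declarations. An honest report minimizes this cost.

Conversely, take a truthful rule and fix the reports of everyone but $i$. As a function of the costs of $i$, the share $x_i$ has the subgradient $-\one_{Q(c)\cap V_i}$ at every point, by truthfulness. So does $-F$. Both functions are therefore convex, and they differ by a constant. Thus $x_i=h_i-F$ with $h_i$ independent of the costs of $i$. Summing gives $(n-1)F=\sum_i h_i-p$.
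\end{proof}

Suppose that $W\subseteq V$ contains a service of every provider. If $F$ is separable, then
\begin{equation}\label{eq:cube}
\sum_{U\subseteq W}(-1)^{|U|}F(c-\varepsilon\one_U)=0
\end{equation}
whenever all the arguments lie in $(0,1)^V$, since the terms of each $\varphi_i$ cancel in pairs. This test is due to Walker~\cite{Walker}.

\subsection{The bargaining set}

For $X\subseteq\SSS$, let $c^X$ be the least cost of a path owned entirely by $X$, or $\infty$ if there is none. The game of~\cite{CCE} has characteristic function
\[
v(X)=\max\bigl(0,\ \min(p,c^{\SSS\setminus X})-c^X\bigr).
\]
An \emph{imputation} is a vector $x$ with $x(\SSS)=v(\SSS)$ and $x_i\ge v(\{i\})$ for all $i$. An \emph{objection} of $i$ against $j$ is a coalition $X$ containing $i$ but not $j$, with payoffs $y\ge x$ on $X$ such that $y_i>x_i$ and $y(X)\le v(X)$. Put $q=y$ on $X$ and $q=x$ elsewhere. A \emph{counter-objection} is a coalition $Y$ containing $j$ but not $i$ with $q(Y)\le v(Y)$. The \emph{bargaining set}~\cite{AM} consists of the imputations at which every objection has a counter-objection.

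\section{The pricing game with private costs}

\begin{definition}
A \emph{junction} is a pair of cuts $(A,B)$ with $A\times B\subseteq E$.
\end{definition}

A junction splits $G$ into two networks. The first, $G'$, is induced by $s$ and the services that can reach $A$ (including $A$), with arcs added from $A$ to $t$. The second, $G''$, is defined symmetrically from the services reachable from $B$. By acyclicity they have no common service. Every path of $G$ contains a path of $G'$ and a path of $G''$, and any two such paths can be concatenated. Hence $f_G=f_{G'}+f_{G''}$.

We repeat the splitting, in any fixed order, until no junction remains. The resulting networks $G_1,\dots,G_k$ are the \emph{stages}. Their service sets are disjoint, and
\begin{equation}\label{eq:stages}
f_G=f_{G_1}+\dots+f_{G_k}.
\end{equation}

\begin{lemma}\label{lem:stages}
A decomposition into stages can be computed in polynomial time.
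\end{lemma}

\begin{proof}
For a service $b$, let $A_b$ be the set of in-neighbors of $b$ that can be reached from $s$ without visiting another in-neighbor of $b$. Define $B_a$ symmetrically from the out-neighbors of a service $a$.

Suppose that $(A,B)$ is a junction, with $a\in A$ and $b\in B$. Every path visits an in-neighbor of $b$, so it meets $A_b$. For $u\in A_b$, extend the route that defines $u$ through $b$ to $t$. This path meets $A$. By acyclicity it does so before $b$, hence at $u$. So $A_b\subseteq A$ is a cut, and likewise $B_a\subseteq B$ is a cut. To find a junction it therefore suffices to test $(A_b,B_a)$ for each arc $(a,b)$. Fewer than $m$ splits occur.
\end{proof}

\begin{definition}
Let $H$ be $G$ or one of its stages. A vector of costs in $(0,1)$ is \emph{contested} for $H$ if each of the $n$ providers owns a service on some cheapest path of $H$. If some stage has a contested vector, the \emph{threshold} is $p^*=\infty$. Otherwise it is
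\[
p^*=\sup\{f_G(c): c\text{ is contested for }G\}\le m,
\]
with $\sup\emptyset=0$.
\end{definition}

Being contested is preserved by scaling, as long as the costs stay in $(0,1)$.

\paragraph{Example:}
In Figure~\ref{fig:example}, each of the six services has its own provider. There is no junction, with or without the dashed arcs. Without them, equal costs are contested, so $p^*=\infty$. With them, the two long paths together cost $c_\gamma+c_{\gamma'}$ more than the two short ones. So $\gamma$ and $\gamma'$ are never both on cheapest paths, and $p^*=0$. Yet no provider can be ignored, since each lies on the unique cheapest path for suitable costs. By Theorem~\ref{th:main}, offering the user two more combinations takes this market from having no truthful rule to having one at every budget.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={draw,circle,minimum size=8mm,inner sep=0pt}]
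\node (s) at (0,0) {$s$};
\node (a) at (1.5,.7) {$\alpha$};
\node (g) at (3.5,1.2) {$\gamma$};
\node (b) at (5.5,.7) {$\beta$};
\node (aa) at (1.5,-.7) {$\alpha'$};
\node (gg) at (3.5,-1.2) {$\gamma'$};
\node (bb) at (5.5,-.7) {$\beta'$};
\node (t) at (7,0) {$t$};
\foreach \u/\w in {s/a,a/g,g/b,b/t,s/aa,aa/gg,gg/bb,bb/t} \draw[->] (\u)--(\w);
\draw[->,dashed] (a)--(bb);
\draw[->,dashed] (aa)--(b);
\end{tikzpicture}
\caption{The dashed arcs lower the threshold from $\infty$ to $0$.}
\label{fig:example}
\end{figure}

\section{Truthful alliances on the pricing game}

We begin with the construction. Its task is to select a provider whose report affects neither the cost of the cheapest path nor the selection.

\begin{lemma}\label{lem:claimant}
Let $H$ be $G$ or a stage, and let $\theta\ge0$. Suppose that no contested vector for $H$ has $f_H>\theta$. Then $\max(0,f_H-\theta)$ is separable, with summands computable in polynomial time.
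\end{lemma}

\begin{proof}
Given $c$ with $D=f_H(c)>\theta$, let $z=z(c)$ be the unique solution, indexed by the services of $H$, of
\begin{equation}\label{eq:qp}
\text{minimize }\sum_w z_w^2\quad\text{subject to}\quad 0\le z\le c,\qquad z(Q)\ge D\ \text{ for every path $Q$ of $H$}.
\end{equation}
Call a provider \emph{idle} if $z$ vanishes on all of its services in $H$.

\emph{Some provider is idle.} Suppose instead that each $i$ owns a service $e_i$ with $z_{e_i}>0$. By optimality, $e_i$ lies on a path of $z$-cost $D$. Replace the zero coordinates of $z$ by a small $\varepsilon>0$, and let $D'\ge D$ be the new minimum path cost. Now lower the costs of the $e_i$ in turn, each just until $e_i$ lies on a path of cost $D'$. No cost drops by more than $m\varepsilon$, so all remain positive. No path falls below $D'$, so a path that has reached cost $D'$ stays there. The final vector is contested and has $f_H=D'>\theta$, a contradiction.

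Define the \emph{claimant} $\kappa_H(c)$ as the first idle provider in a fixed order of $\SSS$.

\emph{An idle provider cannot change $D$ or $z$.} Let $i$ be idle at $c$, and let $c'$ differ from $c$ only on $V_i$. Since $c'\ge z$, we have $f_H(c')\ge D$. A cheapest path $P$ under $c$ satisfies $z(P)\ge D=c(P)$, so $z=c>0$ on $P$. Thus $P$ avoids $V_i$, and $f_H(c')=D$. The programs~\eqref{eq:qp} for $c$ and $c'$ now differ only in the upper bounds on $V_i$, and these are slack at $z$ in both. So $z$ is a local optimum of the second program. By convexity $z(c')=z$, and hence $\kappa_H(c')=\kappa_H(c)$.

Put $\varphi_i(c)=f_H(c)-\theta$ if $f_H(c)>\theta$ and $\kappa_H(c)=i$, and $\varphi_i(c)=0$ otherwise. These functions add up to $\max(0,f_H-\theta)$. Fix the costs of the providers other than $i$. If $\varphi_i$ is nonzero for one report of $i$, it has that same value for every report of $i$. So it does not depend on the costs of $i$.

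Finally, the path constraints in~\eqref{eq:qp} hold exactly when there are numbers $\rho_w$ with
\begin{equation}\label{eq:pot}
\rho_s=0,\qquad \rho_t\ge D,\qquad \rho_w\le\rho_u+z_w\ \text{ for every arc }(u,w),
\end{equation}
where $z_t=0$. This gives a convex quadratic program of polynomial size. For rational data, such programs can be solved exactly in polynomial time~\cite{KTK}.
\end{proof}

There are two obstructions to truthful sharing. The first comes from the budget.

\begin{lemma}\label{lem:budget}
If $c$ is contested for $G$ and $f_G(c)=p$, then $F$ is not separable.
\end{lemma}

\begin{proof}
Let $W$ consist of one service of each provider, each chosen on a cheapest path. For $U\subseteq W$, let $r_U$ be the largest value of $|U\cap Q|$ over cheapest paths $Q$. Then $r_U\ge1$ unless $U=\emptyset$. Put $c'=(1+\varepsilon/p)c$. For small $\varepsilon>0$,
\[
F(c-\varepsilon\one_U)=p-\varepsilon r_U,\qquad
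F(c'-\varepsilon\one_U)=\min(p,\ p+\varepsilon-\varepsilon r_U).
\]
The two values agree for $U=\emptyset$, and the second exceeds the first by $\varepsilon$ for every other $U$. The alternating sums~\eqref{eq:cube} at $c$ and $c'$ thus differ by $\varepsilon$, and cannot both vanish.
\end{proof}

The second obstruction is present at every budget. We first establish it for costs placed on arcs, by computing the alternating sum exactly.

\begin{lemma}\label{lem:identity}
Let $\Gamma$ be an acyclic directed multigraph with arc set $T$ and distinct nodes $\sigma,\tau$. Suppose that every node and arc lies on a $\sigma$--$\tau$ path, and that no node other than $\sigma,\tau$ lies on all of them. For $y\in\mathbb Z^T$, let $g(y)$ be the least $y$-length of such a path. Then, for some $y\in\mathbb Z^T$,
\[
\sum_{U\subseteq T}(-1)^{|U|}g(y-\one_U)=\pm1 .
\]
\end{lemma}

\begin{proof}
For $I\subseteq T$ and a function $\phi$ on $\mathbb Z^T$, write $\nabla_I\phi(y)=\phi(y)-\phi(y-\one_I)$. These operators commute. The sum in the statement is $\Delta g(y)$, where $\Delta=\prod_{e\in T}\nabla_{\{e\}}$. Let $I_\nu$ be the set of arcs entering node $\nu$. The sets $I_\nu$ with $\nu\ne\sigma$ partition $T$.

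A \emph{potential} is an integer function $\pi$ on the nodes with $\pi(\sigma)=0$. Put $(\delta\pi)_e=\pi(\text{head of }e)-\pi(\text{tail of }e)$. The map $\delta$ is injective, and we denote its image by $\Lambda$.

Since $\Gamma$ is acyclic, $\pi$ gives the $y$-distances from $\sigma$ if and only if $\min_{e\in I_\nu}(y-\delta\pi)_e=0$ for all $\nu\ne\sigma$. Let $O$ be the indicator function of $\{y\ge0\}$, and let $K=\prod_{\nu\ne\sigma}\nabla_{I_\nu}$. The function $O$ factors over the sets $I_\nu$, so $KO$ is the indicator of the vectors whose minimum on every $I_\nu$ is $0$. Therefore
\[
g(y)=\sum_\pi\pi(\tau)\,(KO)(y-\delta\pi),
\]
with at most one nonzero term for each $y$. Now $\Delta O$ is the indicator of $\{0\}$. It follows that $\Delta g=K\mu$, where $\mu(\delta\pi)=\pi(\tau)$ and $\mu=0$ outside $\Lambda$.

No arc leaves $\tau$, so subtracting $\one_{I_\tau}$ from $\delta\pi$ amounts to lowering $\pi(\tau)$ by one. Hence $\nabla_{I_\tau}\mu$ is the indicator function $\chi_\Lambda$ of $\Lambda$. Writing $M$ for the set of nodes other than $\sigma,\tau$, we obtain
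\begin{equation}\label{eq:identity}
\Delta g(y)=\sum_{J\subseteq M}(-1)^{|J|}\,\chi_\Lambda\Bigl(y-\sum_{\nu\in J}\one_{I_\nu}\Bigr).
\end{equation}

For $\nu\in M$, take a path $Q$ through $\nu$ and a path $Q'$ avoiding it. The linear form $y\mapsto y(Q)-y(Q')$ vanishes on $\Lambda$ and equals $1$ at $\one_{I_\nu}$. A generic linear combination $\xi$ of these forms thus vanishes on $\Lambda$ and at none of the $\one_{I_\nu}$, $\nu\in M$. Let $J_0=\{\nu\in M:\xi(\one_{I_\nu})>0\}$ and $y=\sum_{\nu\in J_0}\one_{I_\nu}$. For every $J\ne J_0$, the form $\xi$ is positive at the argument of $\chi_\Lambda$ in~\eqref{eq:identity}. Only the term $J=J_0$ survives, and it equals $\pm1$.
\end{proof}

Services sit on vertices, and their cheapest paths need not be the paths of any multigraph. The next proof adjusts the costs until they are.

\begin{lemma}\label{lem:stage}
If some stage $H$ has a contested vector, then $F$ is not separable, whatever the budget.
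\end{lemma}

\begin{proof}
For a contested vector $c$, let $D=f_H(c)$ and let $T$ be the set of services on cheapest paths of $H$. For $w\in T$, let $\In(w)$ be the cost of the part of a cheapest path that precedes $w$; it does not depend on the path. Put $\Out(w)=\In(w)+c_w$, $\Out(s)=0$ and $\In(t)=D$. An arc $(u,w)$ within $T\cup\{s,t\}$ is \emph{tight} if $\Out(u)=\In(w)$. The cheapest paths are exactly the paths made of tight arcs, and every tight arc lies on one.

Choose a contested $c$ with $|T|$ as large as possible and, subject to that, with as few tight arcs as possible.

\medskip
\noindent\emph{Step 1. If a directed route from $u\in T\cup\{s\}$ to $w\in T\cup\{t\}$ has no inner vertex in $T$, then $\In(w)\le\Out(u)$.}

Suppose not, and complete the route to a path using parts of cheapest paths. The services of $T$ on this path cost $\Out(u)+D-\In(w)<D$, so the path also uses a service outside $T$. Multiply all costs outside $T$ by $\lambda$. The least cost of a path not contained in $T$ is above $D$ at $\lambda=1$ and below $D$ at $\lambda=0$. It equals $D$ at some $\lambda\in(0,1)$. There we have a contested vector with a larger $T$, a contradiction.

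\medskip
For $w\in T\cup\{t\}$, let $N(w)$ be the nonempty set of tails of the tight arcs entering $w$.

\medskip
\noindent\emph{Step 2. Any two sets $N(w)$ are equal or disjoint.}

Otherwise, among the sets $N(w)$ that meet a different one, take an inclusion-minimal set $L$. Put $R=\{w:N(w)=L\}$. Costs are positive, so $s\in N(w)$ forces $N(w)=\{s\}$, and $N(t)$ is disjoint from $N(w)$ for every $w\in T$. Hence $L$ and $R$ consist of services. They are disjoint, since $\Out$ on $L$ and $\In$ on $R$ take one common value. Call a tight arc \emph{bad} if it goes from $L$ to a vertex outside $R$. By the choice of $L$, there is a bad arc.

Add a small $\varepsilon>0$ to each cost in $L$ and subtract $\varepsilon$ from each cost in $R$. A formerly cheapest path meets $L$ at most once, and can enter $R$ only from $L$. It now costs $D+\varepsilon$ if it uses a bad arc, and $D$ otherwise. All other paths still cost more than $D$.

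Delete the bad arcs from the set of tight arcs. Every vertex of $L$ keeps its arcs to $R$. Every $w\in(T\cup\{t\})\setminus R$ keeps an entering arc, because $N(w)\not\subseteq L$ by minimality. So each service of $T$ still has an entering and a leaving arc, and still lies on a cheapest path. We have kept $T$ and reduced the number of tight arcs, a contradiction.

\medskip
By Step 2, the distinct sets $N(w)$ partition $T\cup\{s\}$. Make them the nodes of a multigraph $\Gamma$, with $\sigma=\{s\}$ and $\tau=N(t)$. Regard each $w\in T$ as an arc from $N(w)$ to the node containing $w$. For $u,w\in T$, there is a tight arc $(u,w)$ exactly when the head of $u$ is the tail of $w$. Thus $\Gamma$ is acyclic, its $\sigma$--$\tau$ paths are the cheapest paths of $H$, and these cover $\Gamma$.

\medskip
\noindent\emph{Step 3. No node of $\Gamma$ other than $\sigma,\tau$ lies on all $\sigma$--$\tau$ paths.}

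Suppose that the node $A\subseteq T$ does. Put $B=\{w:N(w)=A\}$, so that all arcs from $A$ to $B$ are present in $H$. Let $\ell\in(0,D)$ be the common value of $\Out$ on $A$. Every cheapest path steps from $A$ to $B$. So every $w\in T$ satisfies either $\Out(w)\le\ell$, with equality only on $A$, or $\In(w)\ge\ell$, with equality only on $B$.

On an arbitrary path of $H$, let $w$ be the first vertex of $T\cup\{t\}$ with $\In(w)\ge\ell$. Let $u$ be the last vertex of $T\cup\{s\}$ before it. By Step 1,
\[
\Out(u)\le\ell\le\In(w)\le\Out(u),
\]
so $u\in A$ and $w\in B$. Thus $A$ and $B$ are cuts and form a junction. But a stage has no junction.

\medskip
Lemma~\ref{lem:identity} now applies to $\Gamma$ and provides a vector $y$, which we extend by zeros. Scale $c$ down and give small positive costs to the services outside $H$, so that $f_G(c)<p$. By~\eqref{eq:stages}, for small $\varepsilon>0$ and all $U\subseteq T$,
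\[
F(c+\varepsilon y-\varepsilon\one_U)=F(c)+\varepsilon\, g(y-\one_U).
\]
The alternating sum of these values is $\pm\varepsilon$. Since $T$ contains a service of every provider, \eqref{eq:cube} fails.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
For every network, every ownership by $n\ge2$ providers and every budget $p>0$, a truthful sharing rule exists if and only if $p\ge p^*$. When it exists, Algorithm~\ref{algo} computes the shares of such a rule in polynomial time.
\end{theorem}

\begin{proof}
Suppose $p<p^*$. If $p^*=\infty$, apply Lemma~\ref{lem:stage}. Otherwise some contested vector for $G$ has $f_G>p$. Scale it down until $f_G=p$ and apply Lemma~\ref{lem:budget}. In both cases $F$ is not separable, so by Lemma~\ref{lem:groves} there is no truthful rule.

Suppose $p\ge p^*$. By~\eqref{eq:stages},
\[
F=f_{G_1}+\dots+f_{G_k}-\max(0,f_G-p).
\]
Lemma~\ref{lem:claimant} applies to each stage with $\theta=0$, and to $G$ with $\theta=p$. So $F$ is separable, and Algorithm~\ref{algo} evaluates~\eqref{eq:shares} for the resulting summands. Its running time is polynomial by Lemmas~\ref{lem:stages} and~\ref{lem:claimant}.
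\end{proof}

\begin{algorithm}[ht]
\KwIn{the network $G$, the ownership, a budget $p\ge p^*$, and declared costs $d$}
\KwOut{the share of each provider}
compute the stages $G_1,\dots,G_k$, and set $\varphi_i\gets0$ for all $i\in\SSS$\;
\For{$r=1,\dots,k$}{
  solve~\eqref{eq:qp} for $G_r$ to obtain $i=\kappa_{G_r}(d)$\;
  $\varphi_i\gets\varphi_i+f_{G_r}(d)$\;
}
\If{$f_G(d)>p$}{
  solve~\eqref{eq:qp} for $G$ to obtain $i=\kappa_G(d)$\;
  $\varphi_i\gets\varphi_i-(f_G(d)-p)$\;
}
\Return{$x_i=p/n-F(d)+(n-1)\varphi_i$ for all $i\in\SSS$}
\caption{Truthful sharing algorithm.}
\label{algo}
\end{algorithm}

To see the rule at work, take Figure~\ref{fig:example} with the dashed arcs and $p=6$. Let $\alpha,\gamma,\beta$ declare $0.1$ and the others $0.9$. Then $D=0.3$, and $z$ equals $0.1$ on $\alpha,\gamma,\beta$, $0.2$ on $\alpha',\beta'$, and $0$ on $\gamma'$. The claimant $\gamma'$ receives $2.2$ and everyone else receives $0.7$, for a total of $5.7=p-D$.

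Many choreographies have one layer of services for each role, and then the threshold is explicit.

\begin{corollary}\label{cor:layers}
Suppose that the services form $\ell$ layers which every path visits in order, once each, and that each provider owns one service. A truthful sharing rule exists if and only if $p\ge\ell$ and some two consecutive layers are joined by all possible arcs.
\end{corollary}

\begin{proof}
The two cuts of a junction lie in consecutive layers, and a cut within a layer is the whole layer. So the junctions are the completely joined pairs of layers. Constant cost vectors are contested for $G$. Without a junction, $G$ is its only stage and $p^*=\infty$. With one, each stage misses a provider and $p^*=\ell$.
\end{proof}

In general, running the rule is easier than knowing whether it is always defined, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{th:hard}
Deciding whether a truthful sharing rule exists is coNP-complete. It remains so for any fixed rational budget, when each provider owns one service and each path has at most three services.
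\end{theorem}

\begin{proof}
To certify $p<p^*$, guess a stage or $G$ itself, and for each provider $i$ a path $Q_i$ in it that meets $V_i$. Then check that there are $c$ and $D$ such that $0<c_w<1$ for all $w$, every $Q_i$ costs $D$, and no path costs less. In the case of $G$, also require $D>p$. By~\eqref{eq:pot}, this is a linear feasibility problem of polynomial size. So the problem is in coNP.

For hardness we use \textsc{Betweenness}, which is NP-complete~\cite{Opatrny}. It asks, given ordered triples $(h,k,l)$ of distinct elements, for a linear order in which $k$ lies between $h$ and $l$ for every triple. We may assume that there is at least one triple, and an element $0$ that occurs in none.

For each element $h$ create services $a_h,b_h$ and arcs $s\to a_h\to b_h\to t$. For each triple $(h,k,l)$ create two more services:
\begin{itemize}
\item $u$, with in-neighbors $a_h,a_l$ and out-neighbor $b_k$;
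\item $u'$, with in-neighbor $a_k$ and out-neighbors $b_h,b_l$.
\end{itemize}
Give each service its own provider. A junction $(A,B)$ would have $a_0\in A$ and hence $B=\{b_0\}$, which is not a cut. So $G$ is its only stage. Thus $p^*=\infty$ if there is a contested vector, and $p^*=0$ otherwise.

Given a valid order, choose numbers $\rho_h\in(0,1)$ increasing along it. Set
\[
c_{a_h}=\rho_h,\qquad c_{b_h}=1-\rho_h,\qquad c_u=\rho_k-\min(\rho_h,\rho_l),\qquad c_{u'}=\max(\rho_h,\rho_l)-\rho_k .
\]
These costs lie in $(0,1)$. Every path costs at least $1$, and every service lies on a path of cost $1$. So $c$ is contested.

Conversely, let $c$ be contested. Put $D=f_G(c)$ and $\rho_h=c_{a_h}$, so that $c_{b_h}\ge D-\rho_h$. Since $u$ has positive cost and lies on a path of cost $D$, we get $\min(\rho_h,\rho_l)<\rho_k$. In the same way $u'$ gives $\rho_k<\max(\rho_h,\rho_l)$. Sorting by $\rho$, with ties broken arbitrarily, yields a valid order.
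\end{proof}

\section{Comparison with stable imputations and lowest-cost routing}
\label{sec:comparison}

Truthfulness protects an alliance against misreporting, while the bargaining set protects it against threats to leave. In a sufficiently competitive market with a large budget, the second protection needs no further condition.

\begin{theorem}\label{th:stable}
Suppose that $p^*<\infty$.
\begin{enumerate}
\item If $p\ge nm$, the shares of Algorithm~\ref{algo} are always nonnegative.
\item Suppose that $G$ has six paths, no two of which share a provider, and six cuts, no two of which share a provider. If $p\ge6nm$, then for every $c$ the shares $x(c)$ lie in the bargaining set of the game with costs $c$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $p\ge nm$ we have $p\ge p^*$, $F=f_G<m$ and $0\le\varphi_i\le f_G$. Hence
\[
0\le p/n-m\le x_i\le p/n+(n-2)m,
\]
which proves the first part.

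Under the assumptions of the second part, each of the six paths meets each of the six cuts, and the $36$ pairs give distinct providers. So $n\ge36$, and
\[
x_j\le p/36+p/6-2m\le p/5-m\qquad\text{for all }j.
\]
No provider owns a whole path, since it would appear in all six cuts. Thus $v(\{j\})=0$ for all $j$, and $x$ is an imputation.

Consider an objection of $i$ against $j$, with its vector $q$. We have $q\ge0$, $q(\SSS)\le2p$ and $q_j=x_j$. At least five of the six paths avoid $V_i$, so the owners of one of them have total $q$-value at most $2p/5$. The same holds for one of the cuts. Let $Y$ consist of $j$ and the owners of this path and this cut. Then $i\notin Y$. Also, $Y$ owns a path and its complement owns none. Therefore
\[
q(Y)\le4p/5+x_j\le p-m\le v(Y),
\]
and $Y$ is a counter-objection.
\end{proof}

The last argument applies to every imputation whose coordinates are at most $p/5-m$. On these networks the stable imputation is therefore not unique, and the uniqueness asserted in~\cite{CCE} does not hold for them. We use only the model of that paper.

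Our lemmas also settle exact balance for the routing problem of Nisan and Ronen~\cite{NR} on directed graphs, where agents own links and cycles are allowed. Sharing rules are defined as before, with paths regarded as sets of links.

\begin{theorem}\label{th:routing}
Consider a directed graph with $m\ge2$ links, each lying on a simple $s$--$t$ path and each owned by a different agent. Let costs range over $(0,1)$ and let $p\ge m$. A truthful sharing rule exists if and only if the graph has a directed cycle, or a node other than $s,t$ that lies on all $s$--$t$ paths.
\end{theorem}

\begin{proof}
Here $F$ is the cost of a cheapest path. The proofs of Lemmas~\ref{lem:groves} and~\ref{lem:claimant} use neither acyclicity nor the placement of costs on vertices.

The distance from $s$ increases strictly along each link of a cheapest path. So the links of a directed cycle are never all on cheapest paths. If there is a cycle, no vector is contested, and Lemma~\ref{lem:claimant} with $\theta=0$ shows that $F$ is separable.

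Now let the graph be acyclic. If some node other than $s,t$ lies on all paths, then $F$ is the sum of two functions of disjoint nonempty sets of links, so it is separable. Otherwise, give the nodes distinct values in $(0,1)$ that increase along a topological order, and let each link cost the difference between its ends. All paths then have the same cost. Lemma~\ref{lem:identity} yields a violation of~\eqref{eq:cube}, as at the end of the proof of Lemma~\ref{lem:stage}.
\end{proof}

\section{Related work}

The choreography enactment pricing game was introduced in~\cite{CCE}, building on the shortest path games of Fragnelli et al.~\cite{FGM}. Both take costs to be known. The imputation of~\cite{CCE} has the form of the egalitarian non-separable contribution value, whose relation to rebalanced VCG payments is noted by Funaki et al.~\cite{FKNR}. Liu et al.~\cite{LGGC} study truthful procurement for workflows from the buyer's side, with the aim of minimizing the expected payment.

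Green and Laffont~\cite{GL} and Walker~\cite{Walker} showed that efficient dominant-strategy mechanisms cannot be balanced in general. The separability criterion~\cite{Holm77,LM} turns each particular domain into a question about one function. Positive answers are known for sequencing~\cite{Suijs} and for certain allocations of heterogeneous objects~\cite{MS}. We know of no earlier classification for path procurement. Theorem~\ref{th:routing} has a Boolean precursor in reliability theory. Satyanarayana and Prabhakar~\cite{SP} showed that, when every link is relevant, the top multilinear coefficient of directed $s$--$t$ connectivity is $0$ for cyclic graphs and $\pm1$ for acyclic ones.

The idea of letting a residual claimant, or sink, absorb the imbalance is old~\cite{GL,Faltings}. The closest work is that of Nath and Sandholm~\cite{NS}. They prove that, for general valuations in a bounded interval, every deterministic, neutral, truthful and balanced mechanism ignores some fixed agent. They also consider choosing as the sink an agent whose report cannot change the outcome. Their direct mechanism of this kind is manipulable, and their truthful version gives up efficiency. Lemma~\ref{lem:claimant} follows the same idea, but the program~\eqref{eq:qp} makes the selection independent of the selected agent's report. Lemmas~\ref{lem:budget} and~\ref{lem:stage} show that on our networks, where this construction does not apply, no other rule can succeed.

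Other approaches relax one of the requirements. Redistribution mechanisms keep dominant strategies and reduce the imbalance~\cite{GC,Moulin}. With a common prior and independent types, exact balance is attainable under Bayesian incentives~\cite{AGV}, which is the setting of the bidding rings of McAfee and McMillan~\cite{MM}. Our rules are exactly balanced and use no prior.

\section{Conclusion}

We have determined when an alliance of all providers on an acyclic network, with private costs in $(0,1)$, can operate efficiently and divide exactly its profit in dominant strategies. This is possible precisely at budgets $p\ge p^*$, and then in polynomial time. Recognizing these markets is coNP-complete. Making more services compatible can create such a rule where none existed.

Two questions remain open. The first is the least budget at which a truthful rule can keep all shares nonnegative; when $p^*$ is finite, it lies between $p^*$ and $nm$. The second is which networks without many disjoint paths and cuts admit a rule that is both truthful and stable.

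\end{document}
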